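# Minimax Regret of Contextual User Browsing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the User Browsing Model (UBM), the probability that a position is examined depends on the last click above it. He et al. (2020) proved an $\tilde O(d\sqrt{TK})$ regret bound for recommending $K$ items with $d$-dimensional features in this model, where a list is rewarded if it receives a click. Later variance-aware methods for cascading bandits reach $\tilde O(d\sqrt T)$. We show that this is not the right rate for the UBM either, because the user keeps producing data after the first click has settled the reward. We define an explicit coefficient $\Gamma\le1$ of the examination weights that measures this effect. For $m$ candidates per round and oblivious contexts, a polynomial-time algorithm has leading regret term $\tilde O(\sqrt{dT(1+s\Gamma)})$, where $s=\min\{d,\log_2(2m/K)\}$. For adaptive contexts, a second algorithm has leading term $\tilde O(d\sqrt{\Gamma T}+\sqrt{dKT})$. A lower bound matches the first rate at long horizons whenever the top position is examined with constant probability. In high dimension with many candidates, the long-horizon minimax regret is $\tilde\Theta(d\sqrt{\Gamma T})$ for every weight array and both kinds of contexts. There are arrays for which this equals $\tilde\Theta(d\sqrt{T/K})$, while every learner that uses only first clicks suffers $\Omega(d\sqrt T)$.

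## 1 Introduction

A user who clicks a recommended item often returns to the list and browses further. The UBM [7] describes this behavior by weights $w_{k,k'}$, the probability of examining position $k$ when the last click was at $k'$. He et al. [10] combined it with linear attractiveness and a reward of one for a list with at least one click. Their main theorem bounds the regret of UBM-LinUCB by $\tilde O(d\sqrt{TK})$.

The expected reward involves only the weights $w_{k,0}$, whereas the feedback involves the whole array. If a click leads to deep browsing, the learner receives many observations that cost no reward. Two obstacles stand in the way of using them. First, these observations help only if the lower positions hold items that are both uncertain and nearly optimal, and there may be too few such items. Second, the regression design depends on clicks in the same round. This breaks the independence behind the usual dimension-free confidence intervals.

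This paper makes three contributions. First, we define the coefficient $\Gamma$ and give a list construction based on a dichotomy. If a group of similar uncertain items is large, it can fill the bottom of the list. If it is small, its members admit confidence intervals that are narrower by a factor $\sqrt s$. Second, we prove the two upper bounds in the abstract. Third, we prove a lower bound in terms of the same $\Gamma$ for every weight array. As in [10], the weights are known to the learner.

## 2 Related Work

For linear cascading bandits, Vial et al. [19] observed that hard instances have small click variance and obtained $\tilde O(\sqrt{d(d+K)T})$. Liu et al. [16] reached $\tilde O(d\sqrt T)$ for a class of problems that includes cascades, using optimistic variance weights in the manner of [13]. Choi et al. [5] obtained the same leading rate for cascading assortments. Choi, Lee and Oh [4] multiplied it by $\min\{K\bar p^{K-1},1\}$, where $\bar p<1$ depends on the range of the click probabilities. We place no restriction on that range. For the total reward of a list, Takemura et al. [17] proved that $\tilde\Theta(d\sqrt{KT}+dK)$ is optimal in linear semi-bandits. Li et al. [15] obtained $\tilde O(K\sqrt{dT\log m})$ for ranking a fixed item set.

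For $K=1$, the layering of Auer [3] and Chu et al. [6] gives $\sqrt{dT}$ regret, up to logarithms in $m$ and $T$, for oblivious contexts. Jin [11] showed, with Gaussian noise, that this rate fails for adaptive contexts. We therefore treat the two cases separately.

We borrow layering from [3, 6], variance weights from [13, 16, 20], the form of the gap invariant from [2], and log-barrier exploration from [8, 9]. The lower bound starts from the hypercube with repeated items in [14, 17]. The new ingredients are the coefficient $\Gamma$, the list construction, and the analysis of layering under a click-dependent design. To our knowledge, no earlier bound quantifies the benefit of browsing after the first click in the UBM.

## 3 Problem Statement and Formulation

In round $t=1,\dots,T$ the learner sees $m\ge K$ candidates with features $x_a\in\mathbb R^d$, $\|x_a\|\le1$. We usually omit the index $t$. The attractiveness of $a$ is $\gamma(a)=x_a^\top\theta^*\in[0,1]$, where $\|\theta^*\|^2\le\beta$ and $\beta\ge1$ is known. Contexts are *oblivious* if they are fixed in advance, and *adaptive* if they may depend on the past.

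The learner displays a list $S=(a_1,\dots,a_K)$ of distinct candidates and observes clicks $r_1,\dots,r_K$. Let $k'$ be the last clicked position above $k$, or $0$ if there is none, and put $\omega_k=w_{k,k'}\in[0,1]$. Given the past and the clicks above $k$, the click $r_k$ is Bernoulli with mean $\omega_k\gamma(a_k)$.

Write $u_k=w_{k,0}$. From [10] we keep the assumptions
$$u_1\ge\dots\ge u_K,\qquad w_{k,0}\le w_{k,1}\le\dots\le w_{k,k-1}.$$
We assume $u_1>0$, since otherwise no click occurs. The expected reward and the regret are
$$f(S)=1-\prod_{k=1}^K\bigl(1-u_k\gamma(a_k)\bigr),\qquad R(T)=\mathbb E\sum_{t=1}^T\bigl(f_t^*-f_t(S_t)\bigr),$$
where $f^*=\max_Sf(S)$. For a function $g$ on candidates, write $g(S)=\sum_ku_kg(a_k)$ and $g^*=\max_Sg(S)$. Sorting by $g$ attains this maximum. Put $\Delta(S)=\gamma^*-\gamma(S)$.

We now define the coefficient. Let $W=\sum_ku_k$, $\mu=\min\{1,W\}$ and $W_n=u_{K-n+1}+\dots+u_K$. An *$n$-tail* is a set $B$ of $n$ positions with $\sum_{k\in B}u_k=W_n$. Without ties, it consists of the last $n$ positions. Let $e_k(p)=\mathbb E[\omega_k]$ when all displayed items have attractiveness $p$. A recursion over the last click computes these numbers in $O(K^2)$ time. Define
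$$N_n(p)=\max_{B\text{ an }n\text{-tail}}\ \sum_{k\in B}e_k(p),\qquad
\Gamma=\max_{n:\,W_n>0}\ \ \max_{0\le p\le\min\{1,1/W\}}\ \frac{p\,W_n^2}{N_n(p)}.\tag{1}$$
An error $\delta$ on the items of a tail costs about $\delta W_n$ per round and reveals information of order $\delta^2N_n(p)/p$. Thus $\Gamma$ is the largest ratio of squared cost to information.

Throughout, $s=\min\{d,\log_2(2m/K)\}$ and $\iota=\ln(4\beta dKT)$. The letters $c,C$ denote positive absolute constants. In our results, $\tilde O$ and $\tilde\Theta$ hide only powers of $\iota$.

## 4 SupLinUCB with User Browsing Model

Set
$$\alpha=32\sqrt\iota,\quad\rho=\alpha\sqrt d,\quad\eta=\frac1{1024\rho^2K},\quad L=\lceil\log_2(KT)\rceil\le2\iota,\quad\varepsilon_\ell=2^{-\ell}K.$$
Ties are broken by a fixed rule.

**Regression.** We keep data sets indexed by levels $\ell=0,\dots,L$. A sample $(x_i,\omega_i,r_i,v_i)$ consists of a feature, its realized examination weight, its click and a variance parameter. Each data set defines
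$$A_\ell=\beta^{-1}I_d+\sum_i\frac{\omega_ix_ix_i^\top}{v_i},\qquad\hat\theta_\ell=A_\ell^{-1}\sum_i\frac{r_ix_i}{v_i},\qquad g_\ell(a)=x_a^\top\hat\theta_\ell.$$
We put $V_0=A_0$. For $\ell\ge1$ we keep a separate matrix $V_\ell$, initially $\beta^{-1}I_d$, which does not use the clicks of level $\ell$. At the start of each round, let
$$z_\ell(a)=\|x_a\|_{V_\ell^{-1}},\qquad v(a)=\max\{g_0(a),0\}+\rho z_0(a)+1/K.$$

**Probes.** To *probe $a$ at level $\ell$*, display any list with $a$ in position 1. Store only that position in data set $\ell$, with variance parameter $v'=\max\{v(a),\rho z_\ell(a)\}$. The matrix $V_\ell$ increases by $u_1x_ax_a^\top/v'$. At level 0 we have $v'=v(a)$.

**List construction.** For radii $0\le\alpha_1\le\alpha_2$, the procedure $\mathrm{List}(g,z,\alpha_1,\alpha_2)$ has four steps.

1. Round $v(a)$ and $\max\{z(a),\eta/T\}$ up to powers of two, $\bar v(a)$ and $\bar z(a)$. Candidates with the same pair $(\bar v,\bar z)$ form a *class*. The *leaders* of a class are its $K$ members with the largest $g$, or all its members if there are fewer than $K$.
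2. For each class with at least $K$ members, add $\alpha_2\bar z$ to the smallest $g$-value of its leaders. Let $\tau$ be the largest result, attained by a class $\mathcal C$ with pair $(\bar v_{\mathcal C},\bar z_{\mathcal C})$. If there is no such class, let $\tau=-\infty$.
3. Let $\psi(a)=g(a)+\alpha_1\bar z(a)$, with sorted values $\psi_{(1)}\ge\psi_{(2)}\ge\cdots$. Among the top $K$ candidates by $\psi$, those with $\psi>\tau$ form the *head*. Let its size be $K-n$. Select the head and $n$ leaders of $\mathcal C$ outside it. Let $p$ be the minimum of $v(a)/2-1/K$ over the selected items, clipped to $[0,1]$.
4. Put these $n$ leaders in an $n$-tail $B$ attaining $N_n(p)$. Put the head in the other positions in decreasing order of $\psi$. Return this list $S$, the number $p$, and $\Phi=\sum_ku_k\max\{\psi_{(k)},\tau\}$.

When $n=0$, the set $B$ is empty and all terms with the factor $W_n$ are read as zero.

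> **Algorithm 1 (oblivious contexts).** In each round, do the following for $\ell=0,1,\dots,L$.
>
> 1. If some $a$ has $z_\ell(a)^2>\eta v(a)$, probe it at level $\ell$ and end the round.
> 2. If $\ell\ge1$, compute $(S,p,\Phi)=\mathrm{List}(g_{\ell-1},z_\ell,12\alpha,12\alpha\sqrt s)$. If $\Phi>g_{\ell-1}^*+\varepsilon_\ell$, play a *full round*: display $S$, store all positions in data set $\ell$ with parameters $v(a_k)$, add $\sum_ke_k(p)x_{a_k}x_{a_k}^\top/v(a_k)$ to $V_\ell$, and end the round.
>
> If no level ends the round, display a maximizer of $g_L(S)$ and store nothing.

Algorithm 1 needs only sorting, matrix operations and the numbers $e_k(p)$, so it runs in polynomial time.

For adaptive contexts we use data set 0 alone and explore the leaders at random. Given a run of List, let $\Lambda$ be the set of all leaders, and introduce $n$ *blanks* with $g_0$-value $\tau$. A *template* $Q$ is a list of $K$ distinct leaders and blanks, with no blank in the first $K-n$ positions. Let $u_Q(a)$ be the weight $u_k$ of the position of $a$ in $Q$, or zero if $a$ is absent. A template is displayed by replacing its blanks with unused leaders of $\mathcal C$.

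> **Algorithm 2 (adaptive contexts).** Let $\lambda=\sqrt{KT\iota/d}$. In each round, do the following.
>
> 1. If some $a$ has $z_0(a)^2>\eta v(a)$, probe it at level 0 and end the round.
> 2. Let $S$ be the list returned by $\mathrm{List}(g_0,z_0,0,\rho)$. Find a distribution $\pi$ on templates maximizing $\mathbb E_\pi g_0(Q)+\lambda^{-1}\sum_{a\in\Lambda}\ln\mathbb E_\pi u_Q(a)$.
> 3. With probability $1/2$ display $S$. Otherwise display $Q\sim\pi$. Store all positions in data set 0 with parameters $v(a_k)$.

## 5 Theoretical Analysis

We state five lemmas and then the theorems. All proofs are in the Supplement. The first lemma linearizes the regret, and the second describes the examination probabilities.

**Lemma 1.** Every list satisfies
$$(1-f^*)\Delta(S)\le f^*-f(S)\le\frac{4\Delta(S)}{1+\gamma^*}.$$

**Lemma 2.** The mean $\mathbb E[\omega_k]$ is nondecreasing in the attractiveness of every displayed item. In particular, $e_k(p)\ge u_k$ and $N_n$ is nondecreasing. Moreover, $W/(2K)\le\Gamma\le\mu$.

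The next lemma controls level 0 and allows adaptive contexts.

**Lemma 3.** Suppose that samples enter data set 0 with parameters $v(a)$, and that the stored positions are chosen before the clicks of the round. Let $E_0$ be the event that $\|\hat\theta_0-\theta^*\|_{A_0}\le\rho$ at the start of every round. Then $\mathbb P(E_0)\ge1-1/T$.

Whenever this confidence bound holds,
$$|g_0-\gamma|\le\rho z_0,\qquad\gamma+1/K\le v\le\gamma+2\rho z_0+1/K.\tag{2}$$
Since $v\ge1/K\ge\eta$, we also have
$$z^2\le\eta v\quad\Longrightarrow\quad\rho z\le v/32\ \text{ and }\ \rho\bar z\le v/16.\tag{3}$$
Hence, if (2) holds in a round that is not a level-0 probe, all candidates satisfy
$$\gamma+1/K\le v\le2(\gamma+1/K)\le4.\tag{4}$$

The following two lemmas are the key steps.

**Lemma 4.** Run $\mathrm{List}(g,z,\alpha_1,\alpha_2)$ when all candidates satisfy (4) and $z^2\le\eta v$.

(a) There are at most $51K\iota^2$ leaders, and $p\le\gamma(a_k)$ for every $k$.

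(b) Suppose also that $|g-\gamma|\le v/4$ and $\alpha_1\le12\rho$. With $I=\sum_ke_k(p)z(a_k)^2/v(a_k)$,
$$\sum_{k\notin B}u_k\bar z(a_k)\le4(1+\gamma^*)\sqrt{\mu I}+\frac1{\rho T},\qquad W_n\bar z_{\mathcal C}\le20(1+\gamma^*)\sqrt{\Gamma I}+\frac1{\rho T}.$$

**Lemma 5.** Run Algorithm 1 with oblivious contexts. With probability at least $1-2/T$, the event $E_0$ holds and the following is true. Whenever a round passes a level $\ell\ge1$ without ending, $|g_\ell(a)-\gamma(a)|$ is at most $\alpha z_\ell(a)$ for the leaders of that level, and at most $\alpha\sqrt s\,z_\ell(a)$ for all candidates.

**Theorem 1.** For oblivious contexts, every weight array and every $T$, Algorithm 1 satisfies
$$R(T)\le C\iota^{3/2}\sqrt{dT(\mu+s\Gamma)}+C\iota^3d^2K\frac{\mu}{u_1}.$$

**Theorem 2.** For adaptive contexts, every weight array and every $T$, Algorithm 2 satisfies
$$R(T)\le C\iota\,d\sqrt{\Gamma T}+C\iota^{3/2}\sqrt{dKT}+C\iota^2d^2K\frac{\mu}{u_1}.$$

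Here $1\le\mu/u_1\le\min\{K,1/u_1\}$. In both proofs, the wide confidence radius is paid only on the tail, where Lemma 4 supplies the factor $\sqrt\Gamma$. The head is controlled by Lemma 5 in Theorem 1, and by the cumulative squared prediction error in Theorem 2.

For the lower bound, let $\nu$ be the smallest positive difference between two of the numbers $u_1,\dots,u_K,0$.

**Theorem 3.** Let $d\ge2$, $m\ge2K$ and $T\ge8d^2K^2/(\Gamma\nu^2)$. For every weight array and every learner, there are oblivious contexts and $\|\theta^*\|\le1$ such that
$$R(T)\ge c\sqrt{dTs\Gamma}+\frac{c\,u_1}{\ln(4K)}\sqrt{dT}.$$
If the learner uses only the position of the first click in each round, the bound holds with $\mu$ in place of $\Gamma$.

**Corollary 1.** Let $d\ge2$, $m\ge2K$ and $T\ge8d^3K^2/(\Gamma\nu^2)$.

(a) If $u_1$ is bounded below by a positive constant, the minimax regret for oblivious contexts is $\tilde\Theta\bigl(\sqrt{dT(1+s\Gamma)}\bigr)$.

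(b) Let $m\ge K2^d$. For every weight array, the minimax regret is $\tilde\Theta(d\sqrt{\Gamma T})$ for oblivious contexts when $d\ge K$, and for adaptive contexts when $d\ge K/\Gamma$.

*Proof.* Since $\nu\le u_1$, we have $d^2K\mu/u_1\le\sqrt{dT\Gamma}$. In (b) we have $s=d$, and $d\ge K$ gives $d\Gamma\ge\mu/2$ by Lemma 2. Now combine Theorems 1–3. ∎

For comparison, we record what the variance-aware method of [16, 19] gives when transferred to the UBM. We claim no novelty for this rate. It also provides a guarantee without polynomial dependence on $K$ at short horizons.

**Proposition 1.** Display the top $K$ candidates in decreasing order of $v$, and store all positions in data set 0. Then $R(T)\le C\iota\,d\sqrt T$ for adaptive contexts and every $T$.

**Examples.** Fix $1\le q<K$. Let $w_{k,k'}=1$ if $k'=k-1$ or $k'\ge q$, and let $w_{k,k'}=0$ otherwise. This user reads the whole list after clicking its first $q$ items. The array meets all the weight assumptions of [10], with $u=(1,0,\dots,0)$ and $\mu=\nu=1$. Since $e_k(p)=p^{\min\{k-1,q\}}$, we have $\max\{1,Kp^q\}\le N_K(p)\le q+Kp^q$. Therefore
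$$\frac{K^{-1/q}}{q+1}\le\Gamma\le K^{-1/q}.$$
For fixed $q$, under the conditions of Corollary 1(b), the bounds compare as follows.

| Method | Regret |
|---|---|
| UBM-LinUCB [10] | $\tilde O(d\sqrt{KT})$ |
| Variance-aware optimism (Proposition 1) | $\tilde O(d\sqrt T)$ |
| Any learner using only first clicks | $\Omega(d\sqrt T)$ |
| Algorithms 1 and 2, and the minimax rate | $\tilde\Theta(d\sqrt T/K^{1/(2q)})$ |

For $q=1$, $K=d$ and oblivious contexts, the rate is $\tilde\Theta(\sqrt{dT})$ however many candidates there are.

The gain requires clicks to change browsing substantially. If $w_{k,k'}\le bu_k$ for all $k,k'$, then $\mu/b\le\Gamma\le\mu$. In particular, $\Gamma=\mu$ in the position-based model.

## 6 Conclusion

The coefficient $\Gamma$ determines the long-horizon minimax regret of contextual UBM bandits, up to logarithms, in the regimes of Corollary 1. This rate can be polynomially smaller than both $d\sqrt{KT}$ and $d\sqrt T$. Our bounds need not match at short horizons, when $u_1$ is small and $s\Gamma\ll\mu$, or for adaptive contexts with low dimension or few candidates. We have not evaluated the algorithms empirically.

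## A Supplement

### A.1 Standard tools

**(T1) Elliptical potential** (cf. [1]). Let $U_1=\beta^{-1}I_d$ and $U_{t+1}=U_t+D_t$, where $D_t\succeq0$ and $\operatorname{tr}D_t\le K^2$. Then
$$\sum_{t\le T}\min\{1,\operatorname{tr}(U_t^{-1}D_t)\}\le2\ln\frac{\det U_{T+1}}{\det U_1}\le4d\iota.$$
This follows from $\min\{1,x\}\le2\ln(1+x)$ and $\det(I_d+P)\ge1+\operatorname{tr}P$ for $P\succeq0$. It applies to all our design matrices because $v_i\ge1/K$.

**(T2) Exponential inequality.** Order the samples of a data set by round and then by position. Put $\gamma_i=x_i^\top\theta^*$, $\xi_i=r_i-\omega_i\gamma_i$ and $M=\sum_ix_i\xi_i/v_i$, so that
$$\hat\theta-\theta^*=A^{-1}(M-\theta^*/\beta).\tag{5}$$
Fix $y\in\mathbb R^d$ and $H>0$. With probability at least $1-e^{-H}$, the following holds at all times: if all samples so far satisfy $|y^\top x_i|\le v_i$ and $\gamma_i\le v_i$, then
$$y^\top M\le\|y\|_A^2+H.$$
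To see this, let $h_i=y^\top x_i/v_i$ if this lies in $[-1,1]$, and $h_i=0$ otherwise. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp\sum_i(h_i\xi_i-h_i^2\omega_i\gamma_i)$ is a supermartingale. Apply Ville's inequality.

**(T3) Matrix Bernstein inequality** [18, Theorem 1.4]. Let $Y_j$ be independent, centered, symmetric $d\times d$ matrices with $\|Y_j\|\le b$ and $\|\sum_j\mathbb EY_j^2\|\le\sigma^2$. Then
$$\mathbb P\Bigl(\bigl\|\textstyle\sum_jY_j\bigr\|\ge x\Bigr)\le2d\exp\Bigl(-\frac{x^2/2}{\sigma^2+bx/3}\Bigr).$$

### A.2 Proof of Lemma 1

Let $a_1^*,\dots,a_K^*$ be the most attractive items in decreasing order. For $k=1,\dots,K$, bring $a_k^*$ to position $k$ if it is not already there. If it is at a position $i>k$, swap it with the item $a$ at position $k$. If it is absent, replace $a$ and read $u_i$ as zero below.

Let $S'$ be the list before this step. The step increases $\gamma(S')$ by
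$$\delta=(u_k-u_i)(\gamma(a_k^*)-\gamma(a))\ge0.$$
The quadratic terms in the two affected factors of $1-f$ cancel. So $f$ increases by $\delta P$, where $P$ is the product of the unaffected factors.

Both objectives are nondecreasing along this path, so its endpoint is optimal for $f$. Also,
$$1-f^*\le1-f(S')\le P\le\min\{1,e^{2-\gamma(S')}\}\le\frac3{1+\gamma(S)}.$$
The increments $\delta$ sum to $\Delta(S)$. This gives the lower bound, and also $(1+\gamma(S))(f^*-f(S))\le3\Delta(S)$. Adding $\Delta(S)(f^*-f(S))\le\Delta(S)$ gives the upper bound. ∎

### A.3 Proof of Lemma 2

Take two lists, one at least as attractive as the other at every position. Generate their clicks by comparing $\omega_k\gamma(a_k)$ with the same uniform variables. The weight $w_{k,k'}$ is nondecreasing in $k'$. By induction on $k$, every click on the less attractive list is therefore a click on the other list, and the weights $\omega_k$ are ordered. This proves monotonicity, and $e_k(0)=u_k$.

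Since $N_n\ge W_n$, we get $\Gamma\le W\min\{1,1/W\}=\mu$. The value $p=1/K$ is allowed in (1). At this value a click occurs with probability at most $W/K$, so $e_k(p)\le u_k+W/K$ and $N_K(p)\le2W$. Hence $\Gamma\ge W/(2K)$. ∎

### A.4 Proof of Lemma 3

The eigenvalues of $A=A_0$ lie in $[1/\beta,2K^2T]$. Take a net of the Euclidean ball of radius $\sqrt\beta$ with mesh $1/(2K\sqrt{2T})$. It can be chosen with at most $(7\beta KT)^d\le e^{2d\iota}$ points. Apply (T2) with $H=3d\iota$ to $y=\rho y'/6$ for each net point $y'$. All these events hold with probability at least $1-1/T$.

We now use induction on rounds. By (2) in earlier rounds, all stored samples have $\gamma_i\le v_i$. If $M\ne0$, choose a net point $y'$ within $A$-distance $1/2$ of $A^{-1}M/\|M\|_{A^{-1}}$. Then $y^\top M\ge\rho\|M\|_{A^{-1}}/12$ and $\|y\|_A\le\rho/4$.

Since $A$ only grows, $|y^\top x_i|\le\rho\|x_i\|_{A^{-1}}\le v_i$. Thus (T2) yields
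$$\|M\|_{A^{-1}}\le\frac{3\rho}4+\frac{36d\iota}\rho\le0.8\rho.$$
Finally $\|\theta^*/\beta\|_{A^{-1}}\le1$, so (5) completes the induction. ∎

### A.5 Proof of Lemma 4

(a) The values $\bar v$ lie in $[1/K,4]$, which contains at most $3\iota$ powers of two. The values $\bar z$ lie in $[\eta/T,1]$. As $T/\eta=2^{20}\iota dKT$, this interval contains at most $17\iota$ powers of two. So there are at most $51\iota^2$ classes. By (4), $v/2-1/K\le\gamma\le1$. This proves the claim about $p$ and shows that clipping at 1 is inactive.

(b) We use $\bar z\le2z+2\eta/T$ and $2K\eta/T\le1/(\rho T)$. By (4) and $\gamma^*\le W$,
$$\sum_ku_kv(a_k)\le2(\gamma^*+W/K)\le4\mu(1+\gamma^*).$$
Cauchy–Schwarz and $u_k\le e_k(p)$ give $\sum_ku_kz(a_k)\le2\sqrt{\mu(1+\gamma^*)I}$. The first inequality follows.

For the second, assume $W_n>0$. We first show that no head item is much less attractive than the tail. Let $a'$ be the leader of $\mathcal C$ with the smallest $g$. By (4),
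$$\tau\ge g(a')\ge v(a')/4-1/K\ge\bar v_{\mathcal C}/8-1/K.$$
For a head item $a$, (3) and (4) give
$$\tau<\psi(a)\le\gamma(a)+v(a)/4+3v(a)/4\le2v(a)-1/K.$$
So $v(a)\ge\bar v_{\mathcal C}/16$. Tail items have $v\ge\bar v_{\mathcal C}/2$. Hence $\bar v_{\mathcal C}\le32(p+1/K)$.

By (a), $pW\le\gamma^*$. Apply (1) at $\min\{p,1/W\}$ and use the monotonicity of $N_n$. Together with Lemma 2, this gives
$$\frac{pW_n^2}{N_n(p)}\le\max\{1,pW\}\Gamma\le(1+\gamma^*)\Gamma,\qquad\frac{W_n^2}{KN_n(p)}\le\frac WK\le2\Gamma.$$
Therefore $\bar v_{\mathcal C}W_n^2/N_n(p)\le96(1+\gamma^*)\Gamma$.

Let $z_{\min}=\min_{k\in B}z(a_k)$. Since $B$ attains $N_n(p)$, we have $I\ge N_n(p)z_{\min}^2/\bar v_{\mathcal C}$. Thus $W_nz_{\min}\le\sqrt{96(1+\gamma^*)\Gamma I}$. The bound $\bar z_{\mathcal C}\le2z_{\min}+2\eta/T$ finishes the proof. ∎

### A.6 Proof of Lemma 5

**Independence.** Take independent uniform variables $U_{t,j,k}$. If round $t$ ends at level $j$, generate its clicks as $r_k=\mathbf 1\{U_{t,j,k}\le\omega_k\gamma(a_k)\}$. This has the correct law because the level is chosen before the clicks. Let $\mathcal F_\ell$ be generated by all $U_{t,j,k}$ with $j<\ell$.

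The decisions at level $\ell\ge1$ use only $v$, $g_{\ell-1}$ and $V_\ell$, and the updates of $V_\ell$ use no level-$\ell$ clicks. By induction on rounds, the following are therefore $\mathcal F_\ell$-measurable:

- the data sets below level $\ell$, and the event $E_0$;
- the rounds that reach, end at, or pass level $\ell$;
- the lists, variance parameters, leaders and matrices $V_\ell$ of that level.

Condition on $\mathcal F_\ell$, suppose that $E_0$ holds, and fix a round that passes level $\ell$. The earlier level-$\ell$ rounds now have fixed lists and independent click vectors. Let $\bar A$ be the conditional mean of $A_\ell$. Lemmas 2 and 4(a) give $\bar A\succeq V_\ell$. By (2), (3) and the definition of a probe, every stored sample satisfies
$$\gamma_i\le v_i,\qquad\rho\|x_i\|_{\bar A^{-1}}\le v_i.\tag{6}$$

**Concentration of the design.** Let $P=\bar A^{-1/2}A_\ell\bar A^{-1/2}$, which has mean $I_d$. Probes contribute deterministic terms. A full round contributes a matrix $X_j\succeq0$ with $\|X_j\|\le\operatorname{tr}X_j\le K\eta$. So $\|X_j-\mathbb EX_j\|\le K\eta$ and
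$$\sum_j\mathbb E(X_j-\mathbb EX_j)^2\preceq K\eta\sum_j\mathbb EX_j\preceq K\eta I_d.$$
By (T3), except with probability $2de^{-64\alpha^2}$,
$$\|P-I_d\|\le\frac1{2\sqrt d},\qquad\text{and hence}\qquad\|P^{-1}-I_d\|\le\frac1{\sqrt d}.\tag{7}$$

**Concentration of the noise.** Put $\zeta=\bar A^{-1/2}(M-\theta^*/\beta)$. Fix a unit vector $\phi$ and $1\le H\le\rho^2$. By (6), we may apply (T2) to $y=\pm\sqrt H\bar A^{-1/2}\phi$. Outside an event of probability $2e^{-H}$, (7) then implies
$$|\phi^\top\zeta|\le3\sqrt H+1\le4\sqrt H.\tag{8}$$
For $x_a\ne0$, let $\phi_a$ be the unit vector along $\bar A^{-1/2}x_a$. By (5) and (7),
$$|g_\ell(a)-\gamma(a)|=\|x_a\|_{\bar A^{-1}}|\phi_a^\top P^{-1}\zeta|\le z_\ell(a)\bigl(|\phi_a^\top\zeta|+\|\zeta\|/\sqrt d\bigr).$$
Use (8) with $H=16\iota$ for the $d$ coordinate vectors and for the leaders' vectors $\phi_a$. Then $\|\zeta\|/\sqrt d\le\alpha/2$, and $|\phi_a^\top\zeta|\le\alpha/2$ for leaders. This proves the bound for leaders.

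If $s=d$, every candidate has $|\phi_a^\top\zeta|\le\|\zeta\|\le\alpha\sqrt s/2$. If $s<d$, then $m=K2^{s-1}$, and we obtain the same bound by using (8) with $H=16s\iota$ for all candidates. This adds failure probability $2me^{-16s\iota}\le2Ke^{-16\iota}$.

Summing over rounds and levels, the probability that $E_0$ holds and some bound fails is at most
$$4\iota T(2d+51K\iota^2+K)e^{-16\iota}\le1/T.$$
Lemma 3 completes the proof. ∎

### A.7 Proof of Theorem 1

The failure event of Lemma 5 contributes at most 2 to the regret. We work on its complement.

**Probes.** A probe at level $\ell$ adds a matrix $D$ with
$$\operatorname{tr}(V_\ell^{-1}D)=u_1\min\{z_\ell^2/v,\ z_\ell/\rho\}\ge u_1\min\{\eta,\ \sqrt{\eta/K}/\rho\}=u_1\eta.$$
By (T1), each level has at most $4d\iota/(u_1\eta)\le C\iota^2d^2K/u_1$ probes. Each costs at most $f^*\le\mu$. Summing over levels gives the second term of the theorem.

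**Gap estimates.** Let $\Delta_\ell(S)=g_\ell^*-g_\ell(S)$. We claim that, if a round passes level $\ell$, every list satisfies
$$|\Delta_\ell(S)-\Delta(S)|\le\tfrac12\Delta(S)+\tfrac12\varepsilon_\ell.\tag{9}$$
At level 0, (2)–(4) give $|g_0-\gamma|\le1/8$. So the left side is at most $K/4$.

For $\ell\ge1$, let $b(a)=\alpha z_\ell(a)$ for leaders and $b(a)=\alpha\sqrt s\,z_\ell(a)$ for the other candidates. A leader has $g_{\ell-1}(a)+12b(a)\le\psi(a)$. Any other candidate ranks below the $K$ leaders of its class, so $g_{\ell-1}(a)+12b(a)\le\tau$. Since the round passes level $\ell$, every list satisfies
$$g_{\ell-1}(S)+12b(S)\le\Phi\le g_{\ell-1}^*+\varepsilon_\ell.$$
By Lemma 5 and (9) at level $\ell-1$,
$$|g_\ell(S)-\gamma(S)|\le b(S)\le\frac{\Delta_{\ell-1}(S)+\varepsilon_\ell}{12}\le\frac{\Delta(S)}8+\frac{\varepsilon_\ell}6.$$
Maximizing over $S$ gives $|g_\ell^*-\gamma^*|\le\varepsilon_\ell/6$, and (9) follows.

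In particular, a round that passes all levels has $\Delta(S_t)\le\varepsilon_L\le1/T$. These rounds cost at most 4 in total.

**Full rounds.** Suppose that $S$ is displayed in a full round at level $\ell$. By (9), the test in Algorithm 1 and the construction of $S$,
$$\Delta(S)\le2(\Delta_{\ell-1}(S)+\varepsilon_\ell)\le2(\Phi-g_{\ell-1}(S))\le24\alpha\sum_{k\notin B}u_k\bar z(a_k)+24\alpha\sqrt s\,W_n\bar z_{\mathcal C}.$$
Lemma 4(b) applies because $|g_{\ell-1}-\gamma|\le\rho z_{\ell-1}\le v/32$. With Lemma 1, it gives
$$f^*-f(S)\le C\alpha\sqrt{(\mu+s\Gamma)I}+C/T.$$
Here $I=\operatorname{tr}(V_\ell^{-1}D)\le K\eta\le1$, where $D$ is the increment of $V_\ell$. By (T1), the sum of $I$ over all full rounds is at most $4d\iota L\le8d\iota^2$. Cauchy–Schwarz gives the first term of the theorem. ∎

### A.8 Proof of Theorem 2

Let $\chi_t$ indicate that the bound of Lemma 3 holds at the start of rounds $1,\dots,t$. Rounds with $\chi_t=0$ cost at most 1 in expectation. Probes are counted as in A.7, with a single level.

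Write $A_t$ for the matrix of data set 0 at the start of round $t$. Let $\hat D_t$ be its increment and $\kappa_t=\min\{1,\operatorname{tr}(A_t^{-1}\hat D_t)\}$. By (T1), $\sum_t\kappa_t\le4d\iota$. Let $\mathbb E_t$ condition on the past and the current contexts, and let $\mathrm{err}=|g_0-\gamma|$. Put
$$X_t=\sum_ku_k\,\mathrm{err}(a_k)^2/v(a_k)$$
for the displayed list, with $X_t=0$ in probes.

**Prediction error.** We use a least-squares recursion of the kind in [12]. Let $\zeta_t=A_t(\hat\theta_0-\theta^*)$ and $Y_t=\|\zeta_t\|_{A_t^{-1}}^2$, so that $Y_1\le1$. Let $D_t\preceq\hat D_t$ be the increment with each $\omega_k$ replaced by $u_k$.

Suppose $\chi_t=1$, and condition also on the displayed list. Then $D_t$ is fixed and $Y_{t+1}\le\|\zeta_{t+1}\|^2_{(A_t+D_t)^{-1}}$. By (5), $\zeta_{t+1}-\zeta_t$ is a sum of martingale differences. Its covariance is at most $\mathbb E\hat D_t$ because $\gamma\le v$. Thus
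$$\mathbb EY_{t+1}\le\|\zeta_t\|^2_{(A_t+D_t)^{-1}}+\mathbb E\operatorname{tr}\bigl((A_t+D_t)^{-1}\hat D_t\bigr).$$
In a probe, $D_t=\hat D_t$ has rank one, so the trace is at most $\kappa_t$. In any other round, $\operatorname{tr}(A_t^{-1}\hat D_t)\le K\eta\le1$. The trace is then again at most $\kappa_t$, and $D_t\preceq A_t$ gives
$$(A_t+D_t)^{-1}\preceq A_t^{-1}-\tfrac12A_t^{-1}D_tA_t^{-1}.$$
In both cases, $\mathbb E_tY_{t+1}\le Y_t-\frac12\mathbb E_tX_t+\mathbb E_t\kappa_t$. Multiply by $\chi_t\ge\chi_{t+1}$ and sum to obtain
$$\mathbb E\sum_t\chi_tX_t\le2(1+4d\iota)\le10d\iota.\tag{10}$$

**Regret of a round.** Consider a round with $\chi_t=1$ that is not a probe. Put $\bar u(a)=\mathbb E_\pi u_Q(a)$. Every leader occupies position 1 in some template. So the maximizer $\pi$ exists and has $\bar u>0$ on $\Lambda$. First-order optimality gives, for every template $Q'$,
$$g_0(Q')-\mathbb E_\pi g_0(Q)+\frac1\lambda\sum_{a\in\Lambda}\frac{u_{Q'}(a)}{\bar u(a)}\le\frac{|\Lambda|}\lambda.\tag{11}$$

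Give each leader the value $y=g_0+\mathrm{err}\ge\gamma$, and each blank the value $y=\tau$. Let $Q'$ list the top $K$ of them in decreasing order of $y$. Non-leaders satisfy $\max\{g_0,\gamma\}\le g_0+\rho\bar z\le\tau$. The head therefore consists of $K-n$ leaders with $y>\tau$, so $Q'$ is a template. Its $k$-th value is at least the $k$-th largest attractiveness, and hence $y(Q')\ge\gamma^*$. By (11),
$$\gamma^*-\mathbb E_\pi g_0(Q)\le\frac{|\Lambda|}\lambda+\sum_{a\in\Lambda}u_{Q'}(a)\Bigl(\mathrm{err}(a)-\frac1{\lambda\bar u(a)}\Bigr)\le\frac{|\Lambda|}\lambda+\frac\lambda4\sum_{a\in\Lambda}\bar u(a)\,\mathrm{err}(a)^2.$$
The last sum is at most $8\mathbb E_tX_t$, since $v\le4$ and $\pi$ is used with probability $1/2$.

Up to permuting positions with equal $u_k$, the list $S$ displays the template consisting of the head followed by blanks. This template maximizes $g_0$, so its value is at least $\mathbb E_\pi g_0(Q)$.

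A leader that replaces a blank has $\gamma\ge\tau-2\rho\bar z_{\mathcal C}$, and blanks have total weight at most $W_n$. Also $\mathrm{err}\le1/\lambda+\lambda\,\mathrm{err}^2/4$. So the displayed list $S_t$ and its template $Q_t$ satisfy
$$g_0(Q_t)-\gamma(S_t)\le K/\lambda+\lambda X_t+2\rho W_n\bar z_{\mathcal C}.$$
Combining these bounds with Lemma 4(a),
$$\mathbb E_t\Delta(S_t)\le52K\iota^2/\lambda+3\lambda\mathbb E_tX_t+2\rho W_n\bar z_{\mathcal C}.$$

Lemma 4(b) applies by (2)–(4). Since $S$ is displayed with probability at least $1/2$, Lemmas 2 and 4(a) give $I\le2\mathbb E_t\kappa_t$. By Lemma 1, the expected regret of the round is at most
$$C\bigl(K\iota^2/\lambda+\lambda\mathbb E_tX_t+\rho\sqrt{\Gamma\,\mathbb E_t\kappa_t}+1/T\bigr).$$
Sum over $t$, using (10), Cauchy–Schwarz and the value of $\lambda$. ∎

### A.9 Proof of Theorem 3

**Assouad's argument.** Let instances be indexed by $\sigma\in\{\pm1\}^D$, with transcript laws $\mathbb P_\sigma$. Let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. Suppose that $\sum_t\Delta(S_t)\ge\sum_i\mathcal L_i(\sigma_i)$, where the $\mathcal L_i(\pm1)$ are nonnegative functions of the transcript with $\mathcal L_i(1)+\mathcal L_i(-1)\ge b$. If the average of $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})$ over $\sigma$ and $i$ is at most $1/2$, then
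$$\max_\sigma\mathbb E_\sigma\sum_t\Delta(S_t)\ge Db/4.\tag{12}$$
Indeed, $\mathbb E_\sigma\mathcal L_i(\sigma_i)+\mathbb E_{\sigma^i}\mathcal L_i(-\sigma_i)\ge b(1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i}))$. The average total variation is at most $1/2$ by the Pinsker and Jensen inequalities.

**Common construction.** Given $1\le h\le d-1$, take one base coordinate and $J=\lfloor(d-1)/h\rfloor$ groups of $h$ coordinates. Use $J$ phases of $T'=\lfloor T/J\rfloor\ge T/(2J)$ rounds. Unused coordinates, and all features in leftover rounds, are zero. For $\sigma\in\{\pm1\}^{Jh}$, put
$$\theta^*=(1/2,\ 2\delta\sigma/\sqrt h).$$
In phase $j$, a *sign item* $y\in\{\pm1\}^h$ has base coordinate $2p$, coordinates $y/(2\sqrt h)$ in group $j$, and zeros elsewhere. Its attractiveness is $p+\delta\langle y,\sigma_{(j)}\rangle/h$, where $\sigma_{(j)}$ is the part of $\sigma$ in group $j$.

Our choices will satisfy $p\le1/4$, $\delta\le p/2$, $4J\delta^2\le3/4$ and $\gamma^*\le1/2$. The norm constraints then hold. Since $f^*\le\gamma^*$, Lemma 1 shows that the regret of a round is at least $\Delta/2$.

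Flipping a coordinate in group $j$ affects only sign items in phase $j$, changing their attractiveness by $2\delta/h$. Bernoulli laws satisfy $\mathrm{KL}(x\|x')\le(x-x')^2/(x'(1-x'))$. By the chain rule, a sign item at position $k$ therefore contributes at most
$$\frac{16\delta^2}{ph^2}\,\mathbb E_\sigma[\omega_k]\tag{13}$$
to the divergence.

**The first term.** Let $(n,p^\circ)$ attain (1), and set
$$p=p^\circ/4,\quad N=N_n(p^\circ),\quad h=\min\{d-1,\lfloor\log_2(m/K)\rfloor\},\quad\delta=\frac h8\sqrt{\frac p{T'N}}.$$
Offer $K-n$ *safe items* with feature $(4p,0)$ and attractiveness $2p$. The other candidates are sign items, with at least $n$ copies of every sign vector. This is possible because $K-n+n2^h\le m$.

We have $\gamma^*\le2pW\le1/2$. Since $\Gamma=4pW_n^2/N\le4pN$, the assumption on $T$ gives
$$J\delta^2\le\frac{d^2p^2}{8T\Gamma}\le\Bigl(\frac{p\nu}{8K}\Bigr)^2.\tag{14}$$
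This verifies the remaining conditions of the construction.

For a list in phase $j$, let $B$ be the set of positions holding sign items $y_k$, so that $|B|\ge n$. The optimal list has the safe items followed by $n$ copies of $\sigma_{(j)}$. Thus
$$\Delta(S)=(p-\delta)\Bigl(\sum_{k\in B}u_k-W_n\Bigr)+\frac{2\delta}h\sum_{k\in B}u_k\,\mathrm{Ham}(y_k,\sigma_{(j)}),$$
where Ham is the Hamming distance. Both terms are nonnegative. Splitting the second by coordinates gives functions $\mathcal L_i$ with $b=2\delta W_nT'/h$.

If $B$ is not an $n$-tail, then $\sum_{k\in B}u_k-W_n\ge\nu$. For $|B|=n$, this follows by comparing the sorted weights term by term. For $|B|>n$, the difference is at least $u_{K-n}$, which is positive because $W_n>0$. Such a round has $\Delta\ge p\nu/2$. Let $Z$ count these rounds over all phases.

Suppose that $R(T)<\delta W_nT/8$ for every $\sigma$. Then (14) and $W_n\le N$ give
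$$\mathbb E_\sigma Z\le\frac{\delta W_nT}{2p\nu}\le\frac{NJT'}{8K}.$$
All attractiveness values are at most $p^\circ$. By Lemma 2, the conditional mean of $\sum_{k\in B}\omega_k$ is at most $N$ when $B$ is an $n$-tail. Otherwise it is at most $K$. By (13), for each $\sigma$ the divergence averaged over $i$ is at most
$$\frac{16\delta^2}{ph^2}\Bigl(T'N+\frac{K\,\mathbb E_\sigma Z}J\Bigr)\le\frac14\cdot\frac98<\frac12.$$
Now (12) gives an instance with $R(T)\ge\delta W_nJT'/4\ge\delta W_nT/8$, a contradiction. Hence some instance has
$$R(T)\ge\frac{\delta W_nT}8\ge\frac{\sqrt{h^2JT\Gamma}}{128}\ge c\sqrt{dTs\Gamma},$$
where we used $hJ\ge d/4$ and $h\ge s/3$.

For a learner that uses only first clicks, truncate each round of the transcript after its first click. Every retained position has $\omega_k=u_k$. The same proof with $n=K$, $p^\circ=\min\{1,1/W\}$ and $N=W$ replaces $\Gamma$ by $p^\circ W=\mu\ge\Gamma$.

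**The second term.** Put $u_k=0$ for $k>K$. Let $U_n=\sum_{k\le n}u_k$ and $\Xi_n=2U_n-U_{2n}\ge0$. With $q=\lfloor\log_2K\rfloor$, telescoping gives
$$\sum_{i=0}^q\frac{\Xi_{2^i}}{2^{i+1}}=u_1-\frac W{2^{q+1}}\ge u_1-\frac{\Xi_K}K.$$
So some $n\le K$ has $\Xi_n/n\ge u_1/(q+2)$.

Use the common construction with $h=1$, $J=d-1$, $p=1/(8n)$ and $\delta=1/(32n\sqrt{T'})$. Offer $n$ copies of each of the two sign items, and give the other candidates zero features. The conditions of the construction hold because $T'\ge d$ and $\gamma^*\le2n(p+\delta)\le3/8$. By (13), every divergence is at most $2nT'\cdot16\delta^2/p=1/4$.

For either value of $\sigma_j$, phase $j$ has $\gamma^*=pU_{2n}+\delta\Xi_n$. For any list, the two corresponding values of $\gamma(S)$ sum to at most $2pU_{2n}$. Its two gaps therefore sum to at least $2\delta\Xi_n$. Let $\mathcal L_j$ be the total gap in phase $j$, and apply (12) with $b=2\delta\Xi_nT'$. Some instance has
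$$R(T)\ge\frac{(d-1)\sqrt{T'}}{128}\cdot\frac{\Xi_n}n\ge\frac{c\,u_1\sqrt{dT}}{\ln(4K)}.$$
The larger of the two lower bounds is at least half their sum. ∎

### A.10 Proof of Proposition 1

Work on $E_0$. For the displayed list, let $D=\sum_ku_kz_0(a_k)$ and $I=\sum_ku_kz_0(a_k)^2/v(a_k)$. By (2), $\Delta(S)\le2\rho D$. Cauchy–Schwarz and (2) give $D^2\le I(1+\gamma^*+2\rho D)$, so $D\le2\rho I+\sqrt{(1+\gamma^*)I}$. By Lemma 1,
$$f^*-f(S)\le\min\{1,\ 16\rho^2I+8\rho\sqrt I\}\le24\rho\sqrt{\min\{1,I\}}.$$
Since $\omega_k\ge u_k$, (T1) bounds the sum of $\min\{1,I\}$ over all rounds by $4d\iota$. Hence $R(T)\le48\rho\sqrt{dT\iota}+1\le C\iota\,d\sqrt T$. ∎
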